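# Dynamic Covariance Estimation with a Rough Conditioning Variable: Minimax Rates from Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariances of asset returns depend on observable state variables, and these variables keep moving during the trading day. We determine how accurately this dependence can be learned from $N$ days of noisy, asynchronous prices of $p$ assets, sampled $n$ times a day. The state is a continuously observed stationary Gaussian process of dimension $d$ and Hurst index $H<1/d$, independent of the price shocks. Given the state, the spot covariance is random and weakly dependent, with a mean of Hölder smoothness $\beta>d/2$. With $\ell=\log(pn)$ and $\ell\log n\ll N\le n^{O(1)}$, we attain the uniform elementwise rate

$$\nu\Big(\frac{\ell}{N}\Big)^{1/2}+\Big(\frac{\ell}{N\sqrt n}\Big)^{\frac{\beta}{2\beta+d}}+\Big(\frac{\ell}{Nn}\Big)^{\frac{\beta}{2\beta+d+1/H}},$$

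where $\nu$ measures the variation that the state leaves unexplained. The rate is minimax if $\nu=0$ or $\log p\gtrsim\log n$. Its last term shows that measurement errors and a rough state together create an ill-posed inverse problem. Our estimator inverts occupation measures of the state and does not use $H$. We also treat portfolios with bounded gross exposure. Finally, for one asset with an observed volatility shock, a known nonzero leverage correlation removes the ill-posed term.

**Keywords:** Dynamic covariance estimation; High-frequency data; Measurement errors; Minimax rate; Occupation measure; Rough volatility.

## 1 Introduction

Portfolio decisions depend on how covariances respond to market conditions. Chen and Leng (2016) and Chen et al. (2019) estimated this response nonparametrically from low-frequency returns. Jiang, Liu and Tang (2024) brought high-frequency data to the problem. They attach one value of a conditioning variable, such as the VIX, to each day, and smooth the daily realized covariance matrices against these values. For a twice differentiable function of one variable, their rate is

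$$\{\log(pN)/N\}^{2/5}+\{\log(pN)/n^{1/3}\}^{1/2}.\tag{1}$$

The first term of (1) does not improve with the sampling frequency, because a day contributes a single value of the state. Yet, as those authors point out, the VIX is available at every instant. It passes through a range of levels each day, and the covariance moves with it. We ask how much can be learned when this movement is modeled and used.

Existing theory suggests an answer. Under measurement errors, a day of $n$ prices is worth about $\sqrt n$ local measurements of volatility; see Gloter and Jacod (2001), Munk and Schmidt-Hieber (2010), Reiß (2011) and Hoffmann et al. (2012). One would therefore expect an ordinary regression with $N\sqrt n$ observations. However, the equivalence with white noise proved by Reiß (2011) requires a volatility path of Hölder exponent above $0.8$, whereas empirical estimates are near $0.1$ (Gatheral et al., 2018).

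We show that the expected answer is wrong for a rough state, and we find the correct one. Our state is stationary, Gaussian, continuously observed and independent of the price shocks, with $Hd<1$ and $\beta>d/2$. Under the conditions of Section 4.1, the rate is $\lambda=\lambda_0+\lambda_1+\lambda_2$, where

$$\lambda_0=\nu\Big(\frac{\ell}{N}\Big)^{1/2},\qquad \lambda_1=\Big(\frac{\ell}{N\sqrt n}\Big)^{\frac{\beta}{2\beta+d}},\qquad \lambda_2=\Big(\frac{\ell}{Nn}\Big)^{\frac{\beta}{2\beta+d+1/H}}.\tag{2}$$

Our upper and lower bounds agree up to constants when $\nu=0$ or $\log p\gtrsim\log n$. There are three consequences.

First, the movement of the state removes the nonparametric cost in the number of days. For an Ornstein–Uhlenbeck state and $\beta=2$, the error is $O(\sqrt{\ell/N})$ once $n\gtrsim(N/\ell)^{3/4}$. The gain over (1) comes from observing a state that moves within the day.

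Second, there is a phase transition. The term $\lambda_2$ exceeds the expected rate $\lambda_1$ exactly when $N/\ell>n^{\{H(2\beta+d)-1\}/2}$, which is always the case if $H\le1/(2\beta+d)$. In this regime the state travels farther within a window of length $n^{-1/2}$ than the optimal bandwidth. Our estimator resolves this finer scale through signed combinations of occupation measures.

Third, leverage can restore the faster rate. For one asset with an observed volatility shock and a known nonzero correlation, $\lambda_1$ is attainable up to logarithms. With $d=1$, $\beta=2$ and $H=0.1$, the dependence on $n$ changes from $n^{-2/15}$ at zero correlation to $n^{-1/5}$.

Several earlier ideas enter the analysis. Castellana and Leadbetter (1986) found that irregular paths permit parametric rates in continuous-time density estimation, which is the effect behind $\lambda_0$. Catellier and Gubinelli (2016) showed that averaging along a fractional Brownian path gains almost $1/(2H)$ derivatives. That smoothing is the source of $\lambda_2$, and our main technical result, Lemma 2, inverts it at the matching cost. We also use pre-averaging (Jacod et al., 2009), minimax linear weights (Donoho, 1994) and the median of means (Nemirovsky and Yudin, 1983). Schmisser (2012) studied the related problem in which the state is the noisy diffusion itself. To our knowledge, the rate $\lambda_2$ and its dependence on leverage are new.

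Section 2 gives the model and the estimator, and Section 3 gives the portfolio. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Dynamic spot covariance modeling

### 2.1 Overview

Time is measured in days. The $p$ log-prices start at zero and follow

$$dX_t=\Sigma_t^{1/2}dB_t,\qquad \Sigma_t=G_t(U_t),\qquad 0\le t\le N,\tag{3}$$

where $B$ is a standard Brownian motion. The drift is zero, as in the theory of Jiang et al. (2024). The whole path of the state $U_t\in\mathbb R^d$ is observed. The field $G_t(u)$ of positive semidefinite matrices is random, unobserved and independent of $U$. It collects the other influences on the covariance. Our target is

$$\Sigma(u)=E\,G_t(u)=E(\Sigma_t\mid U_t=u),\qquad u\in\Omega=[-1,1]^d.$$

Asset $i$ is observed at its own trading times as $Y_{i,t}=X_{i,t}+\epsilon_{i,t}$.

Let $\Omega_2=[-2,2]^d$, and let $\|g\|_\beta$ be the Hölder norm on $\Omega_2$. For integer $\beta$, this norm requires Lipschitz derivatives of order $\beta-1$. We write $\|A\|_\infty=\max_{i,j}|A^{(i,j)}|$ and $\mu(g)=\int g\,d\mu$.

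### 2.2 Recovering local averages of $\Sigma_t$

Put $m=\lfloor\sqrt{n/6}\rfloor$. Divide each day into $m$ equal blocks, and each block into $6m$ equal half-open cells. Within a block $b$, let $y_{i,l}$ be the last observation of asset $i$ in cell $l$. For $e\in\{0,1\}$, define

$$A_{i,b}^{(e)}=\frac1m\sum_{l=1}^m(y_{i,4m+2l-e}-y_{i,2l-e})=\int\phi_{i,b}^{(e)}(t)\,dX_{i,t}+\bar\epsilon_{i,b}^{(e)}.$$

The known step function $\phi_{i,b}^{(e)}$ takes values in $[0,1]$, vanishes outside the block, and equals one on its middle third. For $i\le j$, set

$$Z_b=\frac{A_{i,b}^{(0)}A_{j,b}^{(1)}}{\int\phi_{i,b}^{(0)}\phi_{j,b}^{(1)}dt},\qquad \mu_b(g)=\frac{\int g(t,U_t)\,\phi_{i,b}^{(0)}\phi_{j,b}^{(1)}dt}{\int\phi_{i,b}^{(0)}\phi_{j,b}^{(1)}dt}.$$

Thus $\mu_b$ is an observed occupation measure. The two factors of $Z_b$ use different cells, so the measurement errors cause no bias.

### 2.3 Estimating $\Sigma(u)$

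Let $L=\lceil\ell\rceil$ and $N_0=\lfloor N/(2L)\rfloor$. We use the $L$ separated *stretches* $[(2k-2)N_0,(2k-1)N_0]$, $1\le k\le L$. For a fixed $\kappa\in(0,1]$ and a signed measure $\mu$, put

$$\|\mu\|_R^2=\iint e^{-|s-t|^\kappa-|u-v|}\,\mu(ds,du)\,\mu(dt,dv).$$

Fix a stretch, a pair $(i,j)$ and a point $u$. Weights $a=(a_b)$ on the blocks of the stretch are *admissible* if $a_b=0$ whenever $U$ leaves $\Omega_2$ during $b$. With $\mu^a=\sum_ba_b\mu_b$, choose admissible weights that minimize the strictly convex function

$$Q(a)=\sup_{\|g\|_\beta\le1}|\mu^a(g)-g(u)|^2+\sum_ba_b^2+\nu^2\|\mu^a\|_R^2.\tag{4}$$

Here $g$ is a function of the state only.

The $(i,j)$ and $(j,i)$ entries of $\widehat\Sigma(u)$ are the median of the $L$ resulting values of $\sum_ba_bZ_b$. We compute this on a grid of mesh $1/(Nn)$ and use the nearest grid point elsewhere. The procedure needs $\beta,\nu,\kappa$, but neither a bandwidth nor the law of $U$.

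## 3 Portfolio analysis with the dynamic spot covariance

Fix a gross-exposure bound $c_*\ge1$ and let $\mathcal W=\{w:w'\mathbf 1=1,\ \|w\|_1\le c_*\}$. In state $u$, the excess instantaneous variance of a portfolio $w$ is

$$\mathcal E(w,u)=w'\Sigma(u)w-\min_{v\in\mathcal W}v'\Sigma(u)v.$$

Let $\widehat\Sigma^+(u)$ be a positive semidefinite matrix closest to $\widehat\Sigma(u)$ in $\|\cdot\|_\infty$. Let $\widehat w(u)$ minimize $w'\widehat\Sigma^+(u)w$ over $\mathcal W$. The projection at most doubles the error, and $|w'Aw|\le c_*^2\|A\|_\infty$ on $\mathcal W$. Hence, as in Fan et al. (2012),

$$\mathcal E(\widehat w(u),u)\le4c_*^2\|\widehat\Sigma(u)-\Sigma(u)\|_\infty.\tag{5}$$

## 4 Theory

### 4.1 Conditions

Fix a constant $M\ge12$. The quantities $N$, $p$ and $\nu\in[0,M]$ may vary with $n$.

**(C1)** The components of $U$ are independent copies of a fixed continuous stationary Gaussian process with mean zero and variance one. Its spectral density satisfies $f(\omega)\asymp|\omega|^{a_0}(1+|\omega|)^{-1-2H-a_0}$ on $\mathbb R$, where $a_0\ge0$ and $0<H<1/d$.

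**(C2)** The field $G$ is jointly measurable, $\|G_t(u)\|_\infty\le M$, and $EG_t(u)=\Sigma(u)$ for all $t$. The process $(G_t)$ is absolutely regular, with coefficient at most $Me^{-s/M}$ at lag $s$. For all $i,j$ and all finite signed measures $\mu$ on $[0,N]\times\Omega_2$,
$$\operatorname{Var}\mu(G^{(i,j)})\le\nu^2\|\mu\|_R^2.$$

**(C3)** $\|\Sigma^{(i,j)}\|_\beta\le M$ for all $i,j$, where $\beta>d/2$.

**(C4)** The observation times are deterministic, and each asset is observed in every interval $(t,t+1/n]\subset(0,N]$. The errors are centered, independent across distinct times, and satisfy $E\epsilon_{i,t}^4\le M$. The four objects $U,G,B,\epsilon$ are independent.

**(C5)** $n\to\infty$, $N\le n^M$ and $N/(\ell\log n)\to\infty$.

Condition (C1) covers the Ornstein–Uhlenbeck and Matérn processes ($a_0=0$). It also covers the fractional Ornstein–Uhlenbeck process with $H<1/2$ ($a_0=1-2H$), so $U$ may be a standardized rough log-volatility index. In (C2), the case $\nu=0$ means that the state determines the covariance. We assume neither sparsity nor eigenvalue bounds, and simultaneous errors may be correlated across assets.

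Let $\mathcal P$ be the class of models satisfying (C2)–(C4) for the given law of $U$. Conditions (C1) and (C5) are in force throughout.

### 4.2 Theoretical results for the estimation of the covariance function

The first proposition shows that (4) controls the risk within a stretch.

**Proposition 1.** *For admissible weights that depend only on $U$,*
$$E\Big[\Big(\sum_ba_bZ_b-\Sigma^{(i,j)}(u)\Big)^2\,\Big|\,U\Big]\le CQ(a).$$

The second shows that good weights exist.

**Proposition 2.** *For each $\eta>0$ there is $C_\eta$ such that, for large $n$ and every stretch, pair and $u\in\Omega$, we have $P(\min_aQ(a)>C_\eta\lambda^2)\le\eta$.*

Together they give the upper bound.

**Theorem 1.** *There is a constant $C$ such that*
$$\sup_{P\in\mathcal P}P\Big(\sup_{u\in\Omega}\|\widehat\Sigma(u)-\Sigma(u)\|_\infty>C\lambda\Big)\to0.$$

The lower bound rests on the following information inequality.

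**Proposition 3.** *Let all assets be observed at the times $l/n$, with independent $N(0,\Sigma_0)$ errors, where $\Sigma_0$ is positive definite. Let $P_g$ be the law of the data when $G_t(u)=\Sigma_0+g(u)\Sigma_0^{1/2}A\Sigma_0^{1/2}$, where $A$ is symmetric and $\sup|g|\,\|A\|_{\rm op}\le1/2$. With $c_g(t)=Eg(U_0)g(U_t)$,*
$$\mathrm{KL}(P_g,P_0)\le5N\|A\|_F^2\min\Big\{\sqrt n\,c_g(0),\ n\int_{\mathbb R}|c_g(t)|\,dt\Big\}.$$

**Theorem 2.** *There is $c>0$ such that, for large $n$,*
$$\inf_{\widetilde\Sigma}\sup_{P\in\mathcal P}P\Big(\sup_{u\in\Omega}\|\widetilde\Sigma(u)-\Sigma(u)\|_\infty\ge c\Big\{\nu\sqrt{\tfrac{\log p}{N}}+\lambda_1+\lambda_2\Big\}\Big)\ge\frac12.$$
*This holds even with synchronous data, independent standard normal errors and a known law of $U$. In particular, $\lambda$ is the minimax rate if $\nu=0$ or $\log p\gtrsim\log n$.*

**Corollary 1.** *If $\nu\asymp1$ and $\log p\gtrsim\log n$, the minimax rate is $\sqrt{\ell/N}+\lambda_2$. It is of order $\sqrt{\ell/N}$ if and only if $n\gtrsim(N/\ell)^{(d+1/H)/(2\beta)}$.*

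Indeed, $\lambda_1>\lambda_2$ implies $\lambda_1^{1/\beta}>n^{-H/2}$. Then $\lambda_1^2=\ell/(N\sqrt n\,\lambda_1^{d/\beta})\le\ell/N$, because $Hd<1$. So in this setting the expected rate $\lambda_1$ never dominates.

### 4.3 Theoretical results on portfolio estimation

**Theorem 3.** *With probability tending to one, uniformly over $\mathcal P$, we have $\sup_{u\in\Omega}\mathcal E(\widehat w(u),u)\le Cc_*^2\lambda$. If $p\ge Nn$, then for large $n$, every $u\in\Omega$ and every data-based $\widetilde w\in\mathcal W$,*
$$\sup_{P\in\mathcal P}P\{\mathcal E(\widetilde w,u)\ge c(\lambda_1+\lambda_2)\}\ge\tfrac12.$$

The ill-posed term is therefore a cost to the investor as well. This lower bound uses errors that are correlated across assets, as (C4) permits.

### 4.4 Theoretical results under leverage

Now let prices respond to a shock that also drives the state:

$$dX_t=\gamma(U_t)\,dW_t+G_t(U_t)^{1/2}dB_t.\tag{6}$$

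Here $W$ is an observed scalar Brownian motion in the filtration generated by $(U,W)$, and $(U,W),G,B,\epsilon$ are independent. For example, the driver of an Ornstein–Uhlenbeck state with known parameters can be read from its path.

**Theorem 4.** *In model (6), assume (C1)–(C5) and $p\le n^M$. Suppose the entries of $\gamma$ have $\beta$-Hölder norm at most $M$ on $\mathbb R^d$, and put $\lambda_*=\{\ell^3/(N\sqrt n)\}^{\beta/(2\beta+d)}$. There are estimators of $\gamma$ and of the total covariance $\Sigma+\gamma\gamma'$ whose elementwise errors on $\Omega$ are at most $C\lambda_*$ and $C(\lambda+\lambda_*)$, respectively, with probability tending to one uniformly over these models.*

If $H<1/(2\beta+d)$, then $\lambda_*/\lambda_2\to0$ polynomially in $n$. The rate of Theorem 1 is then unchanged by leverage, and the loading $\gamma$ is estimated much faster.

**Corollary 2.** *Under the same sampling conditions, let $p=1$ and*
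$$dX_t=\sigma(U_t)\{\varrho\,dW_t+(1-\varrho^2)^{1/2}dB_t\},$$
*where $\varrho$ is fixed and known, and $\sigma$ has $\beta$-Hölder norm at most $M$ on $\mathbb R^d$. If $\varrho=0$, the minimax rate for $\sigma^2$ on $\Omega$ is $\lambda_1+\lambda_2$. If $\varrho\ne0$, the rate $\lambda_*$ is attainable.*

## 5 Discussion

The movement of a conditioning variable has two effects. It lets each day inform the covariance function at many states, and it averages that function over the states visited within each window. The rate (2) accounts for both.

The results assume a Gaussian state that is observed continuously, prices without drift or jumps, and known $\beta,\nu,\kappa$. Leverage is covered only when its shock is observed. When $\log p=o(\log n)$, our bounds for $\lambda_0$ differ by a logarithmic factor. We do not know the minimax rate under leverage through an unobserved shock.

## Appendix

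Constants $c,C>0$ depend only on $\beta,\kappa,M$ and the law of $U$, and $n$ is large. Put
$$\alpha=1/(2H),\qquad J=\lceil3/(2-2H)\rceil,\qquad h=\max(\lambda_1,\lambda_2)^{1/\beta}.$$
By (C5), $N_0\asymp N/\ell\gg\log n$, $h\le n^{-c}$ and $h^\beta\ge(Nn)^{-1/2}$.

Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $\mathcal H_{\mathbf k}$ be its orthonormal Hermite polynomials. A hat on a measure or test function denotes its Fourier transform. Fix a smooth function $\chi$ that is supported in $[-1,2]$ and equals one on $[0,1]$.

### A.1 Gaussian preliminaries

Call a process *regular* if its $d$ components are independent copies of a continuous, centered, unit-variance stationary Gaussian process whose spectral density is at most $C(1+|\omega|)^{-1-2H}$ everywhere and at least $c|\omega|^{-1-2H}$ for $|\omega|\ge1$. The process $U$ is regular.

Split $f$ into $f/\{1+(\omega/m)^{2J}\}$ and the remainder. This represents $U$ as

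$$U_t=\theta_t+rV_{mt},\tag{A.1}$$

where $\theta$ has the first spectral density, and $V$ is independent of $\theta$ and has unit variance. A change of variable shows that $r\asymp m^{-H}$ and that $V$ is regular, with constants free of $m$.

The correlation function $\rho$ of a regular process satisfies

$$1-\rho(t)\le C|t|^{2H},\qquad 1-|\rho(t)|\ge c\min(1,|t|^{2H}),\qquad \int|\rho|^k\le Ck^{-\alpha}\quad(k\ge2).\tag{A.2}$$

The first bound follows from the upper spectral bound. For the second, integrate $1\pm\cos\omega t$ against the spectral density over $[\omega_0,9\omega_0]$, where $\omega_0=\max(1,1/|t|)$. The third follows from the second and $\int\rho^2\le C$.

The same argument shows that each component of $\theta_t$ has conditional variance at least $c|t|^{2H}$ given $\theta_0$, for $1/m\le|t|\le1$. We also use Mehler's identity: for a regular process $V$,
$$E\mathcal H_{\mathbf k}(V_s)\mathcal H_{\mathbf k'}(V_t)=1\{\mathbf k=\mathbf k'\}\rho(t-s)^{|\mathbf k|}.$$

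Finally, for any $A,A'>0$ and all finite signed measures $\sigma$ on a unit interval,

$$\int_{|\omega|\le A'}|\hat\sigma|^2\le C_{A,A'}\int_{|\omega|>A'}|\hat\sigma|^2(1+|\omega|)^{-A}.\tag{A.3}$$

Otherwise, there are measures on $[0,1]$ for which the left integral equals one and the right integral tends to zero. They are bounded in the Sobolev space of order $-A/2$, so a subsequence converges weakly to a distribution supported in $[0,1]$. Their transforms converge pointwise, and boundedly on compact sets. The limiting transform is then entire, nonzero, and zero outside $[-A',A']$, which is impossible.

**Lemma 1.** *Let $Z$ be $\theta$, $V$, or $(U_{st})_t$ with $s\ge1$. For finitely many integers $k$, let $\Phi_k$ be a function of $Z$ on $[k,k+1]$. There is $q\ge1$, free of $s$ and $m$, such that*
$$E\prod_k\Phi_k\le\prod_k(E\Phi_k^q)^{1/q},\qquad E\Big\|\sum_k(\Phi_k-E\Phi_k)\Big\|^2\le q\sum_kE\|\Phi_k\|^2.$$
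*The first inequality is for bounded nonnegative functions. The second is for square integrable functions with values in a separable Hilbert space.*

*Proof.* In each case a multiple $f_Z$ of the spectral density satisfies $f_Z\le Cw$ everywhere and $f_Z\ge cw$ for $|\omega|\ge1$. The weight $w$ is, respectively,
$$(1+|\omega|)^{-1-2H}(1+|\omega|/m)^{-2J},\qquad(1+|\omega|)^{-1-2H},\qquad(1+|\omega|)^{a_0}(1+|\omega|/s)^{-1-2H-a_0}.$$
Each weight has $w(0)=1$ and $w(y+z)\le w(y)(1+|z|)^A$ for a fixed $A$.

Let $\sigma_k$ be a signed measure on $[k,k+1]$. Since $\sigma_k=\chi(\cdot-k)\sigma_k$, the convolution formula and Cauchy–Schwarz give
$$\int\Big|\sum_k\hat\sigma_k\Big|^2w\le C\iint|\hat\chi(z)|(1+|z|)^A\Big|\sum_ke^{izk}\hat\sigma_k(y)\Big|^2w(y)\,dz\,dy\le C\sum_k\int|\hat\sigma_k|^2w.$$
The last step uses Parseval's identity on each period in $z$ and the rapid decay of $\hat\chi$. By (A.3), the right side is at most $C\sum_k\int|\hat\sigma_k|^2f_Z$.

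Thus the covariance matrix of finitely many values of $Z$, grouped by interval, is at most $q$ times its block-diagonal part. Theorem 1(i) of Chen et al. (2015) states that this matrix inequality implies the product inequality for a centered Gaussian vector. Martingale convergence extends it to functions of the paths.

For bounded centered real $\Phi_k$, apply the product inequality to $e^{t\Phi_k}$ and compare the terms of order $t^2$. This gives $\operatorname{Var}\sum_k\Phi_k\le q\sum_k\operatorname{Var}\Phi_k$. Approximation in $L^2$ and summation over coordinates complete the proof. ∎

The next lemma is the key step. It constructs one signed change of measure under which the state has a prescribed density at *every* time in a block.

**Lemma 2.** *Let $V$ be regular, and let $\vartheta:[0,1]\to\mathbb R^d$ be deterministic with $C^J$ norm at most $D$. Let $\psi$ be smooth and supported in $[-1,1]^d$. Suppose $\|\partial^{\mathbf i}\psi\|_{L^2}\le\Gamma\delta^{-|\mathbf i|}$ for $|\mathbf i|\le\lceil\alpha\rceil$, where $0<\delta\le1$. Then there is a function $\xi$ of $(V_t)_{0\le t\le1}$ such that*
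$$E\xi^2\le C_D\Gamma^2\delta^{-1/H}\qquad\text{and}\qquad E\{\xi\,g(\vartheta_t+V_t)\}=\int\psi g$$
*for all $t\in[0,1]$ and all bounded Borel functions $g$.*

*Proof. Step 1.* Write $f_V$ for the spectral density of a component of $V$. We claim that, for $k\ge1$ and signed measures $\sigma$ on $[0,1]$,

$$\iint\rho(t-s)^k\sigma(ds)\sigma(dt)=\int|\hat\sigma|^2f_V^{*k}\ge ck^{-\alpha}\int|\hat\sigma|^2(1+\omega^2/k)^{-J}.\tag{A.4}$$

For $k\ge2$ we have $2\pi f_V^{*k}(\omega)=\int\rho(t)^k\cos(\omega t)\,dt$. On a fixed neighborhood of zero where $\rho\ge1/2$, use $\cos x\ge1-x^2/2$. By (A.2), this part of the integral is at least $ck^{-\alpha}-C\omega^2k^{-3\alpha}$, and the rest is $O(e^{-ck})$. So there are $k_0$ and $c_1$, with $c_1k_0^\alpha\ge2$, such that

$$f_V^{*k}(\omega)\ge ck^{-\alpha}\qquad(k\ge k_0,\ |\omega|\le c_1k^\alpha).\tag{A.5}$$

For $|\omega|\ge2$, the lower spectral bound gives
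$$f_V^{*k}(\omega)\ge c|\omega|^{-1-2H}\int_{|y|\le|\omega|/2}f_V^{*(k-1)}(dy).$$
Suppose $k>k_0$ and $|\omega|>c_1k^\alpha$. The last integral is at least $c$ by (A.5). Also $k\le C|\omega|^{2H}$, so $(\omega^2/k)^{-J}\le C|\omega|^{-1-2H}$ by the choice of $J$. This proves (A.4) for $k>k_0$.

For $k\le k_0$, the last integral exceeds $1/2$ once $|\omega|$ exceeds a constant. Then (A.3) gives (A.4).

*Step 2.* Put $\Psi_{\mathbf k}(y)=\int\psi(y+v)\mathcal H_{\mathbf k}(v)\,dv$, and set $\Psi_{\mathbf k}=0$ if an index is negative. These are the Hermite coefficients of $\psi(y+\cdot)/\varphi$. Integration by parts gives $\partial_j\Psi_{\mathbf k}=-\sqrt{k_j}\,\Psi_{\mathbf k-e_j}$.

Extend $\vartheta$ to $[-1,2]$ with $C^J$ norm at most $CD$. For $k=|\mathbf k|\ge1$, the function $z_{\mathbf k}(t)=\chi(t)\Psi_{\mathbf k}(\vartheta_t)$ satisfies

$$k^{-j}|z_{\mathbf k}^{(j)}(t)|^2\le C_D\sum_{|\mathbf i|\le J}\Psi_{\mathbf k-\mathbf i}(\vartheta_t)^2\qquad(0\le j\le J).\tag{A.6}$$

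By Cauchy–Schwarz in frequency, (A.4) and Mehler's identity, every $\sigma$ on $[0,1]$ satisfies
$$\Big(\int z_{\mathbf k}\,d\sigma\Big)^2\le S_{\mathbf k}\,E\Big(\int\mathcal H_{\mathbf k}(V_t)\,\sigma(dt)\Big)^2,\qquad S_{\mathbf k}=Ck^\alpha\sum_{j\le J}k^{-j}\|z_{\mathbf k}^{(j)}\|_{L^2}^2.$$
The Riesz representation theorem gives $\xi_{\mathbf k}$ in the closed span of $\{\mathcal H_{\mathbf k}(V_t):0\le t\le1\}$ such that
$$E\xi_{\mathbf k}\mathcal H_{\mathbf k}(V_t)=\Psi_{\mathbf k}(\vartheta_t)\quad(0\le t\le1),\qquad E\xi_{\mathbf k}^2\le S_{\mathbf k}.$$
These spans are mutually orthogonal. Put $\xi_{\mathbf 0}=\int\psi$. By (A.6),
$$\sum_{\mathbf k}E\xi_{\mathbf k}^2\le C_D\sup_{|y|\le CD}\sum_{\mathbf k}(1+|\mathbf k|)^\alpha\Psi_{\mathbf k}(y)^2.$$

*Step 3.* Apply Parseval's identity in $L^2(\varphi)$ to $\psi(y+\cdot)/\varphi$ and its derivatives. For $j=0$ and $j=\lceil\alpha\rceil$, this gives $\sum_{\mathbf k}(1+|\mathbf k|)^j\Psi_{\mathbf k}(y)^2\le C_D\Gamma^2\delta^{-2j}$. Hölder's inequality gives the same bound for $j=\alpha$.

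Hence $\xi=\sum_{\mathbf k}\xi_{\mathbf k}$ converges in $L^2$ and has the stated second moment. Comparing Hermite coefficients gives $E(\xi\mid V_t)=\psi(\vartheta_t+V_t)/\varphi(V_t)$, which is the required identity. ∎

We next show that the lemma applies to many blocks near every state. Say that the block $b=[t_b,t_b+1/m]$ is *attached* to $x\in r\mathbb Z^d\cap\Omega_2$ if $\theta_{t_b}\in x+[0,r)^d$ and the path
$$\vartheta_b(t)=(\theta_{t_b+t/m}-x)/r,\qquad0\le t\le1,$$
has $C^J$ norm at most $D$. A block is attached to at most one point.

**Lemma 3.** *There are constants $D,c_2>0$ and an integer $s_0\asymp mr^d$ such that the following holds for a given stretch, with probability tending to one. For every $x\in r\mathbb Z^d\cap\Omega_2$, at least $c_2N_0$ days contain at least $s_0$ blocks attached to $x$.*

*Proof.* For $1\le j\le J$, the spectral density of $\vartheta_b^{(j)}$ is at most $C|\omega|^{2j-1-2H}/(1+\omega^{2J})$. Its variance is therefore bounded, and its increments have variance $O(|t|^{2H})$. Dudley's bound gives $E\mathsf p(\theta)\le C$ for the seminorm $\mathsf p(\theta)=\max_{1\le j\le J}\sup_t|\vartheta_b^{(j)}(t)|$.

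Decompose $\theta$ into its linear regression on $\theta_{t_b}$ and an independent centered residual. By Jensen's inequality, the seminorm of each part has bounded mean. Since $\theta_{t_b}$ has variance $1-r^2\asymp1$, it follows that $E\{\mathsf p(\theta)\mid\theta_{t_b}=y\}\le C(1+|y|)$. For a large constant $D$, a given block is thus attached to $x$ with probability $\asymp r^d$.

By the conditional variance bound for $\theta$, two distinct blocks of one day are both attached to $x$ with probability at most $Cr^{2d}|t_b-t_{b'}|^{-Hd}$. Since $Hd<1$, we have $mr^d\to\infty$, and the daily count $S$ satisfies $ES\ge cmr^d$ and $ES^2\le C(mr^d)^2$. The Paley–Zygmund inequality gives $P(S\ge s_0)\ge c$ for some $s_0\asymp mr^d$.

Let $T$ be the number of days in the stretch with $S\ge s_0$. Lemma 1 for $\theta$ gives $Ee^{-T}\le e^{-2c_2N_0}$ for some $c_2>0$. Hence $P(T<c_2N_0)\le e^{-c_2N_0}$. There are $O(n)$ points $x$ and $N_0\gg\log n$, so a union bound finishes the proof. ∎

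### A.2 Upper bounds

**Proof of Proposition 1.** Condition on $(U,G)$. The $Z_b$ are then independent, and Itô's isometry gives $EZ_b=\mu_b(G^{(i,j)})$. Both parts of $A_{i,b}^{(e)}$ have fourth moments $O(m^{-2})$, and the denominator of $Z_b$ is at least $1/(3m)$. So $EZ_b^2\le C$.

Given $U$ alone, the mean squared error is therefore at most
$$|\mu^a(\Sigma^{(i,j)})-\Sigma^{(i,j)}(u)|^2+\operatorname{Var}\{\mu^a(G^{(i,j)})\mid U\}+C\sum_ba_b^2.$$
Now apply (C2) and (C3). ∎

**Proof of Proposition 2.** Fix a path $\theta$ in the event of Lemma 3. All expectations in this proof are over $V$. By Markov's inequality, it suffices to construct admissible weights with $EQ(a)\le C\lambda^2$. They may depend on $(\theta,V)$, since they serve only to bound $\min Q$.

*Construction.* For each $x$, form a set $\mathcal B_x$ by taking $s_0$ attached blocks from each of $\lceil c_2N_0\rceil$ days. These sets are disjoint and have common size $n_0\asymp N_0mr^d$.

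Choose a smooth kernel $K$ supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $K_h(v)=h^{-d}K((v-u)/h)$. Choose a smooth $\pi\ge0$ supported in $[-1,1]^d$ whose integer translates sum to one, and set
$$\psi_x(y)=r^dK_h(x+ry)\pi(y).$$
Only points $x$ within $h+r$ of $u$ in the maximum norm contribute. Moreover,
$$\sum_x\int\psi_x(y)g(x+ry)\,dy=\int K_hg,\qquad\sum_x\|\psi_x\|_{L^1}=\|K\|_{L^1}.$$

With $\delta=\min(1,h/r)$, we have $|\partial^{\mathbf i}\psi_x|\le C(r/h)^d\delta^{-|\mathbf i|}$. The volumes of the supports sum to $O((h/r)^d)$. So Lemma 2 applies to $\psi_x$ with constants $\Gamma_x$ satisfying $\sum_x\Gamma_x^2\le C(r/h)^d$.

For $b\in\mathcal B_x$, let $\xi_b$ be the variable given by Lemma 2 for $\psi_x$, $\vartheta_b$ and $V_{mt_b+\cdot}$. Put $a_b^\circ=\xi_b/n_0$, and give all other blocks weight zero. Since $r^{1/H}\asymp1/m$,

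$$\sum_bE(a_b^\circ)^2\le\frac{C(r/h)^d\{1+(r/h)^{1/H}\}}{N_0mr^d}\le\frac{C}{N_0mh^d}+\frac{C}{N_0m^2h^{d+1/H}}\le Ch^{2\beta}.\tag{A.7}$$

*The mean.* Let $\varpi_b$ be the time marginal of $\mu_b$, which is deterministic. The identity in Lemma 2 holds at each time. Hence the measure $\bar\mu=E\mu^{a^\circ}$ is given by
$$\bar\mu(g)=\frac1{n_0}\sum_x\sum_{b\in\mathcal B_x}\iint g(t,x+ry)\psi_x(y)\,dy\,\varpi_b(dt).$$
Its state marginal has density $K_h$, so $|\bar\mu(g)-g(u)|\le Ch^\beta$ whenever $\|g\|_\beta\le1$. Its total variation on any one day is at most $\|K\|_{L^1}s_0/n_0\le C/N_0$. Summing the kernel over pairs of days gives $\|\bar\mu\|_R^2\le C/N_0$.

*Admissibility.* Let $a_b=a_b^\circ$ if $U$ stays in $\Omega_2$ during $b$, and let $a_b=0$ otherwise. On a contributing block, an exit requires $\sup|V|>1/(2r)$ over a unit interval. By Gaussian concentration, this has probability at most $e^{-c/r^2}$. Cauchy–Schwarz, (A.7) and (C5) give
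$$\|E\mu^a-\bar\mu\|_{\rm TV}\le C\sqrt{N_0m}\,h^\beta e^{-c/(2r^2)}\le h^\beta.$$
Total variation dominates both $\|\cdot\|_R$ and the dual Hölder norm.

*Fluctuations.* Fix $s\in(d/2,\beta)$. Every $g$ with $\|g\|_\beta\le1$ extends to $\mathbb R^d$ with Sobolev norm of order $s$ at most $C$. The dual Hölder norm is therefore at most a constant times the Sobolev norm of order $-s$ of the state marginal.

This Sobolev norm and $\|\cdot\|_R$ are Hilbert norms, and both are bounded on probability measures. In either norm, Lemma 1 for $V$ and (A.7) give
$$E\|\mu^a-E\mu^a\|^2\le C\sum_bEa_b^2\le Ch^{2\beta}.$$
Combining the bounds yields $EQ(a)\le C(h^{2\beta}+\nu^2/N_0)\le C\lambda^2$. ∎

**Proof of Theorem 1.** The stretches are $N_0$ days apart. Applying the definition of absolute regularity $L-1$ times shows that the restrictions of $G$ to the stretches have a joint law within total variation $LMe^{-N_0/M}=o(1)$ of the product of their marginals. We may therefore treat them as independent.

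Fix a pair and a grid point. Call a stretch *bad* if $\min Q>C_\eta\lambda^2$. This event depends only on $U$ within that stretch. By Proposition 2, Lemma 1 with $s=N_0$, and a union bound over subsets, the probability of at least $L/6$ bad stretches is at most $2^L\eta^{L/(6q)}$.

Given $U$, the $L$ estimates are independent. By Proposition 1 and Chebyshev's inequality, a stretch that is not bad errs by more than $C'_\eta\lambda$ with probability at most $\eta$. The probability of at least $L/6$ such errors is at most $2^L\eta^{L/6}$.

Outside these two events, the median errs by at most $C'_\eta\lambda$. There are at most $e^{C\ell}$ combinations of pairs and grid points. For a small fixed $\eta$, the total failure probability thus tends to zero. Since $\beta>1/2$, passing to points off the grid adds at most $C(Nn)^{-1/2}\le C\lambda$. ∎

### A.3 Lower bounds

**Proof of Proposition 3.** After a linear transformation, we may take $\Sigma_0=I$. Define
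$$v_t=(1\{t\le l/n\})_{l=1}^{Nn},\qquad S=I+\int_0^Nv_tv_t'\,dt,\qquad\Pi(s,t)=v_s'S^{-1}v_t.$$
Given $U$, the prices are centered Gaussian with covariance $S\otimes I+\{\int g(U_t)v_tv_t'\,dt\}\otimes A$. The perturbation relative to $S\otimes I$ has eigenvalues in $[-1/2,1/2]$, and on this interval $x-\log(1+x)\le x^2$. Averaging the Gaussian divergence over $U$ gives

$$\mathrm{KL}(P_g,P_0)\le\tfrac12\|A\|_F^2\int_0^N\!\!\int_0^Nc_g(t-s)\Pi(s,t)^2\,ds\,dt.\tag{A.8}$$

For any $z\in L^2[0,N]$ and any vector $y$, Cauchy–Schwarz gives
$$(y'v_t)^2\le y'Sy\,\Big(\|z\|_{L^2}^2+\Big|v_t-\int z(s)v_s\,ds\Big|^2\Big).$$
Take $z=\sqrt n\,1_{[t,t+n^{-1/2}]}$, restricted to $[0,N]$. The last vector then has at most $\sqrt n+1$ nonzero entries, each bounded by one. Choosing $y=S^{-1}v_t$ gives $\Pi(t,t)\le3\sqrt n$.

It follows that $\Pi(s,t)^2\le9n$ and
$$\int\Pi(s,t)^2ds=v_t'S^{-1}(S-I)S^{-1}v_t\le3\sqrt n.$$
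Insert each of these bounds in (A.8), using $|c_g|\le c_g(0)$ with the second. ∎

We use Fano's inequality in the following form (Tsybakov, 2009, Theorem 2.5). Suppose that $k\ge2$ and that the parameters of $P_0,\dots,P_k$ are pairwise at distance at least $2\varepsilon$. If every $\mathrm{KL}(P_j,P_0)$ is at most a small absolute constant times $\log k$, then any estimator errs by at least $\varepsilon$ with probability at least $1/2$ under some $P_j$.

**Proof of Theorem 2.** *The terms $\lambda_1$ and $\lambda_2$.* Fix an integer $j\ge\max(2,\alpha)$ and a smooth $\psi$ supported in $(-1,1)^d$ with $\partial_1^j\psi(0)=1$. For $x\in\Omega$ and a small $c_0>0$, put
$$g_x(u)=c_0h^\beta(\partial_1^j\psi)((u-x)/h)/\varphi(u).$$
Then $\|g_x\|_\beta\le Cc_0$ and $g_x(x)\ge c_0h^\beta$. The Hermite coefficients $g_{\mathbf k}$ of $g_x$ satisfy $\sum_{\mathbf k}g_{\mathbf k}^2=c_{g_x}(0)\le Cc_0^2h^{2\beta+d}$.

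Integrate by parts $j$ times. This shows that $g_{\mathbf k}=0$ if $k_1<j$, and otherwise
$$|g_{\mathbf k}|\le c_0h^{\beta+j}k_1^{j/2}\Big|\int\psi((u-x)/h)\,\mathcal H_{\mathbf k-je_1}(u)\,du\Big|.$$
Parseval's identity gives $\sum_{k_1\ge j}g_{\mathbf k}^2|\mathbf k|^{-j}\le Cc_0^2h^{2\beta+d+2j}$. By Mehler's identity, (A.2) and Hölder's inequality,
$$\int|c_{g_x}|\le C\sum_{k_1\ge j}g_{\mathbf k}^2|\mathbf k|^{-\alpha}\le Cc_0^2h^{2\beta+d+1/H}.$$
Proposition 3 and the definition of $h$ now give

$$\mathrm{KL}(P_{g_x},P_0)\le Cc_0^2\|A\|_F^2N\min\{\sqrt n\,h^{2\beta+d},\,nh^{2\beta+d+1/H}\}\le Cc_0^2\|A\|_F^2\,\ell.\tag{A.9}$$

Take $\Sigma_0=I$ and $A=e_ie_i'$. Let $i\le p$, and let $x$ range over a grid of mesh $2h$ in $\Omega$. These models belong to $\mathcal P$. Together with the null model, they are pairwise separated by $c_0h^\beta$. Since $h\le n^{-c}$, the logarithm of their number is at least $c\ell$. For small $c_0$, Fano's inequality gives the lower bound $ch^\beta$.

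*The remaining term.* We may assume $p\ge2$ and $\nu>0$. Put $\Lambda(t)=(1-|t|)_+$, and let $G_t(u)$ be diagonal with entries
$$1+c_0\nu\sum_{k=0}^N\zeta_{ik}\Lambda(t-k),$$
where the $\zeta_{ik}$ are independent signs. Under $P_0$ all signs are centered. Under $P_i$, those of asset $i$ have mean $\varepsilon=c_0\sqrt{\log p/N}$. Then $\Sigma(u)=I+c_0\nu\varepsilon e_ie_i'$, and $\mathrm{KL}(P_i,P_0)\le(N+1)\varepsilon^2$ by data processing.

It remains to check (C2). The mixing coefficients vanish from lag two on. Also,
$$\operatorname{Var}\mu(G^{(i,i)})\le c_0^2\nu^2\sup_{|z|\le1}\Big\{\mu\Big(\sum_kz_k\Lambda(\cdot-k)\Big)\Big\}^2\le Cc_0^2\nu^2\|\mu\|_R^2.$$
For the last step, multiply $\sum_kz_k\Lambda(t-k)$ by a smooth cutoff in $u$ that equals one on $\Omega_2$. The product has bounded norm in the reproducing kernel Hilbert space of the kernel defining $\|\cdot\|_R$. Indeed, its time factor has bounded Sobolev norm of order one, and the spectral densities of $e^{-|t|^\kappa}$ and $e^{-|u|}$ are at least $c(1+|\omega|)^{-2}$ and $c(1+|\omega|)^{-d-1}$.

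For small $c_0$, Fano's inequality gives the bound $c\nu\sqrt{\log p/N}$. The larger of the two lower bounds proves the theorem. ∎

**Proof of Theorem 3.** The upper bound follows from (5) and Theorem 1.

For the lower bound, we adapt the construction used for convex aggregation (Tsybakov, 2003). Multiply $g_u$ by a number in $[1/2,1]$ to obtain $g$ such that $s=1/g(u)$ is an integer. Then $s\asymp1/(c_0h^\beta)\to\infty$, $s\le p^{2/3}$ and $\sup|g|\le C/s$.

Let $\Sigma_0=I+\mathbf{11}'$. For $v\in\{0,1\}^p$ with $s$ ones, put
$$\Sigma_v(\cdot)=\Sigma_0-g(\cdot)(\mathbf 1v'+v\mathbf 1').$$
This has the form required in Proposition 3, with $\|A\|_F\le2\sqrt s$, because $|\Sigma_0^{-1/2}\mathbf 1|\le1$. The models belong to $\mathcal P$, and (A.9) bounds their divergences from the null by $Cc_0^2s\log p$.

For $w\in\mathcal W$,
$$w'\Sigma_v(u)w=1-1/s+|w-v/s|^2.$$
The excess variance is therefore $|w-v/s|^2$. Under the null it is $|w-\mathbf 1/p|^2$.

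By Massart (2007, Lemma 4.10), there is a family of such vectors with Hamming distances at least $s/2$ and log-cardinality at least $cs\log(p/s)$. The corresponding optimal portfolios, including $\mathbf 1/p$, have squared distances at least $1/(2s)$. For small $c_0$, Fano's inequality gives excess variance at least $1/(8s)$ with probability at least $1/2$. ∎

### A.4 Leverage

**Proof of Theorem 4.** Use $2L$ separated stretches, with $N_0=\lfloor N/(4L)\rfloor$. Note that now $\ell\asymp\log n$.

A continuous local martingale $Z$ starting at zero satisfies $P(\sup|Z|\ge x,\langle Z\rangle\le y)\le2e^{-x^2/(2y)}$. Apply this with dyadic $y$ to the polynomially many martingales below. With probability tending to one, each of them satisfies

$$\sup Z^2\le C\ell\{\langle Z\rangle+(Nn)^{-2}\}\quad\text{whenever }\langle Z\rangle\le(Nn)^2.\tag{A.10}$$

*Step 1: estimating $\gamma$ from the first $L$ stretches.* Put $h_*=\lambda_*^{1/\beta}$ and $\tau=N_0h_*^d$, so that $m\tau\asymp\ell^2/\lambda_*^2$. Fix a stretch, an asset $i$, and a point $u$ in a grid of mesh $1/(Nn)$ in $\Omega_2$.

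Let $z(v)$ list the monomials in $(v-u)/h_*$ of degree less than $\beta$, starting with the constant, each multiplied by $1\{|v-u|_\infty\le h_*\}$. Let $\mathcal T$ be the union of the middle thirds of the blocks in the stretch. Define
$$\Gamma=\int_{\mathcal T}z(U_t)z(U_t)'\,dt,\qquad I_b=\int_{\mathcal T\cap b}z(U_t)\,dW_t.$$
Estimate $\gamma_i(u)$ by the first coordinate of $\Gamma^{-1}\sum_bI_bA_{i,b}^{(0)}$, or by zero if $\Gamma$ is singular.

The eigenvalues of $E\Gamma$ are $\asymp\tau$. By (A.2), $(U_s,U_t)$ has density at most $C|s-t|^{-Hd}$ for $|s-t|\le1$. Lemma 1 then bounds the variance of each entry of $\Gamma$ by $CN_0h_*^{2d}=o(\tau^2)$. So the eigenvalues of $\Gamma$ are $\asymp\tau$ with probability tending to one. We work on this event.

Write $A_{i,b}^{(0)}=F_b+F_b^\circ$, where $F_b=\int\phi_{i,b}^{(0)}\gamma_i(U_t)\,dW_t$. Itô's formula gives
$$\sum_bI_bF_b=\int_{\mathcal T}z(U_t)\gamma_i(U_t)\,dt+\mathcal M,\qquad\mathcal M=\sum_b\int\{I_b(t)\,dF_b(t)+F_b(t)\,dI_b(t)\}.$$
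By (A.10), $\sup_tF_b(t)^2\le C\ell/m$ and $\sum_b\sup_t|I_b(t)|^2\le C\ell\tau$. Each coordinate of $\mathcal M$ therefore has quadratic variation at most $C\ell\tau/m$. Applying (A.10) again gives $|\mathcal M|^2\le C\ell^2\tau/m$.

Given $(U,W,G)$, the sums $\sum_bI_bF_b^\circ$ are independent across stretches and centered, with second moments at most $C\ell\tau/m$. A Taylor expansion of $\gamma_i$ and Chebyshev's inequality bound the error by
$$C_\eta\{h_*^\beta+\ell/\sqrt{m\tau}\}\le C'_\eta\lambda_*,$$
with conditional probability at least $1-\eta$.

Take medians over the stretches, and use nearest grid points. Repeat the counting argument of Theorem 1, calling a stretch bad if the eigenvalue bounds fail. With probability tending to one, the resulting $\widehat\gamma$ has elementwise error at most $C\lambda_*$ throughout $\Omega_2$. Set $\widehat\gamma=0$ elsewhere.

*Step 2: estimating $\Sigma$ from the last $L$ stretches.* On these stretches, subtract $\int\widehat\gamma(U_t)\,dW_t$ from the prices and apply the estimator of Section 2. On a block where $U$ stays in $\Omega_2$, each corrected $A_{i,b}^{(e)}$ equals its value in model (3) plus
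$$D_{i,b}^{(e)}=\int\phi_{i,b}^{(e)}\,\{(\gamma_i-\widehat\gamma_i)1_{\Omega_2}\}(U_t)\,dW_t.$$
By Step 1 and (A.10), all these terms satisfy $D^2\le C\ell\lambda_*^2/m$.

The corrected $Z_b$ is its value in model (3), plus two cross terms, plus a term quadratic in $D$. Condition on $(U,W,G)$ and the data used in Step 1. The cross terms are then independent across blocks, centered, and of bounded variance. By Chebyshev's inequality, their weighted sum is at most $C_\eta\sqrt{Q(a)}$ with probability at least $1-\eta$, independently across stretches.

The quadratic terms contribute at most
$$C\ell\lambda_*^2\sum_b|a_b|\le C\ell\lambda_*^2\sqrt{Nm}\,\sqrt{Q(a)}=o\big(\sqrt{Q(a)}\big),$$
because $\beta>d/2$. The proof of Theorem 1 thus applies, with a third group of fewer than $L/6$ exceptional stretches for the cross terms. Hence $\widehat\Sigma$ has error at most $C\lambda$, and $\widehat\Sigma+\widehat\gamma\widehat\gamma'$ has error at most $C(\lambda+\lambda_*)$. ∎

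**Proof of Corollary 2.** If $\varrho\ne0$, apply Theorem 4 with $\gamma=\varrho\sigma$ and a larger $M$, and estimate $\sigma^2$ by $\widehat\gamma^2/\varrho^2$. If $\varrho=0$, Theorem 1 with $\nu=0$ gives the upper bound. The first construction in Theorem 2, with $\sigma=(1+g_x)^{1/2}$, gives the lower bound. Observing $W$ does not change its divergences, because the prices are independent of $W$ given $U$. ∎
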